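# Direct Proofs for Exact Learning of Description Logic Ontologies from Data Retrieval Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konev, Ozaki and Wolter classified three description logics by whether their TBoxes can be learned in polynomial time from membership and equivalence queries about certain answers. The answer is positive for (i) DL-Lite$^\exists_{\mathcal R}$ and (ii) $\mathcal{EL}_{\mathsf{lhs}}$, and negative for (iii) $\mathcal{EL}$. We give short, self-contained proofs of all three results, without passing through learning from subsumptions. The learner for (i) applies four local rewriting rules and never tests what its hypothesis entails, which avoids the NP-hard tests of earlier algorithms. The proof of (iii) consists of one model construction and one use of the pigeonhole principle.

## 1 Introduction

A domain expert can often say what follows from a piece of data without being able to write down the ontology that explains it. Konev, Ozaki and Wolter [8] model the work of an ontology engineer with such an expert in Angluin's framework of exact learning [1]. The engineer knows the vocabulary of the target ontology and may ask two kinds of question:

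- Does a given fact follow from given data under the target ontology?
- Is a given hypothesis ontology correct, and if it is not, on which data and fact does it go wrong?

The main result of [8] has three parts (Theorems 3–5 there). DL-Lite$^\exists_{\mathcal R}$ and $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes can be learned in polynomial time, and $\mathcal{EL}$ TBoxes cannot. The study is extended to other query languages in [9].

The positive parts are obtained in [8] by reduction to the algorithms of Konev, Lutz, Ozaki and Wolter [6] for learning from subsumptions. A full proof along these lines therefore includes both a reduction and the analysis of such an algorithm. For DL-Lite$^\exists_{\mathcal R}$ there is a further obstacle: the reduction and the algorithm both test entailment from the hypothesis, which is NP-hard [5]. The journal version [7] of [6] accordingly bounds only the number and size of the queries, and leaves polynomial time open. The negative part extends a lower bound of [6] by unravelling ABoxes and analysing the entailed inclusions syntactically.

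We prove all three parts directly, with the time bounds stated in [8]. No result of [6–9] is assumed, but several of their ideas are used.

- For DL-Lite$^\exists_{\mathcal R}$, our rules are versions of the saturation, merging and decomposition rules of [6, 7]. There, decomposition keeps one of two pieces and consults the hypothesis to choose which. We keep both pieces and rewrite the counterexample and the hypothesis together. This removes the reduction and all entailment tests.
- For $\mathcal{EL}_{\mathsf{lhs}}$, we use the Horn learning strategy of Angluin, Frazier and Pitt [2] with products of trees, as in [6, 7]. Alternating unfolding with minimisation comes from [8]. We unfold layer by layer, which removes the doubling of cycles and its termination proof.
- For $\mathcal{EL}$, we retain the binary tree and the exponentially many conjunctions of [6], and the markers of [8]. A single word now indexes each target, and the oracle answers according to one fixed TBox. This removes the tuples of words, the unravelling and the syntactic analysis.

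The lemmas are proved in full in the appendices.

## 2 Preliminaries

A *role* is a role name or the inverse $r^-$ of a role name, and $(r^-)^-=r$. $\mathcal{ELI}$ *concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, with $r$ a role. $\mathcal{EL}$ *concepts* use no inverses. A *basic concept* is a concept name or a concept $\exists r.\top$. A TBox is a finite set of inclusions, of the following forms.

- DL-Lite$^\exists_{\mathcal R}$: role inclusions $r\sqsubseteq s$, and concept inclusions (CIs) $B\sqsubseteq C$ with $B$ basic and $C$ in $\mathcal{ELI}$.
- $\mathcal{EL}$: CIs $C\sqsubseteq D$ between $\mathcal{EL}$ concepts.
- $\mathcal{EL}_{\mathsf{lhs}}$: CIs $C\sqsubseteq A$ with $C$ in $\mathcal{EL}$ and $A$ a concept name.

An *ABox* is a finite set of assertions $A(a)$, $\top(a)$ and $r(a,b)$. The semantics is the usual one, with individuals denoting themselves. We also read an ABox as the finite interpretation in which exactly its assertions hold. The *size* $|\cdot|$ of an object is its length as a string, each name having length one.

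We identify a concept with its tree, whose nodes are labelled with sets of concept names and whose edges are labelled with roles. An $r$-edge from $x$ to $y$ is also an $r^-$-edge from $y$ to $x$. A *branch* at $x$ is an edge from $x$ to a child together with the subtree of that child, so it is a concept $\exists r.C$. A *match* of a tree at an element $d$ of an interpretation is a map from nodes to elements that sends the root to $d$ and makes all node and edge labels true. Thus $d$ satisfies $C$ iff $C$ has a match at $d$. In particular, homomorphisms preserve concepts.

A *data retrieval example* is a pair $(\mathcal A,D(a))$, where $a$ is an individual of the ABox $\mathcal A$. The concept $D$ is in $\mathcal{ELI}$ when learning DL-Lite$^\exists_{\mathcal R}$ and in $\mathcal{EL}$ otherwise. The example is *positive* for $\mathcal T$ if $(\mathcal T,\mathcal A)\models D(a)$, and *negative* otherwise.

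A *learner* is a deterministic algorithm that is given the signature $\Sigma$ of an unknown target $\mathcal T$. As in [8], examples are not restricted to $\Sigma$. A *membership query* asks whether an example is positive for $\mathcal T$. An *equivalence query* submits a TBox $\mathcal H$ in the target language. The reply is a *counterexample*, on which $\mathcal H$ and $\mathcal T$ disagree, or 'yes' if there is none. The learner must halt with a TBox that agrees with $\mathcal T$ on all examples. It runs in *polynomial time* if, at every moment, the time used is at most $p(|\mathcal T|,m)$, where $p$ is a fixed polynomial and $m$ is the size of the largest counterexample received so far.

## 3 Polynomial Time Learnability

Both learners maintain $\mathcal T\models\mathcal H$, so every counterexample is positive for $\mathcal T$ and negative for $\mathcal H$.

### Learning DL-Lite$^\exists_{\mathcal R}$ TBoxes

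For $\Sigma$-roles, write $r\le s$ if $\mathcal T\models r\sqsubseteq s$. For a basic $\Sigma$-concept $B$, let $\mathcal A_B$ be $\{B(a)\}$ if $B$ is a name, and $\{r(a,b)\}$ if $B=\exists r.\top$. Let $Z\notin\Sigma$ be a concept name. Then (Appendix A)

$$r\le s\ \text{ iff }\ (\mathcal T,\{r(a,b),Z(b)\})\models\exists s.Z(a),\qquad \mathcal T\models B\sqsubseteq C\ \text{ iff }\ (\mathcal T,\mathcal A_B)\models C(a).\tag{1}$$

So the learner can compute $\mathcal R=\{r\sqsubseteq s\mid r\le s\}$ by membership queries. From now on, roles with $r\le s\le r$ count as the same edge label. We also allow all basic concepts in node labels. A label $\exists r.\top$ does not count as an edge.

The learner keeps one tree $C_B$ for each basic $\Sigma$-concept $B$. Its hypothesis is always

$$\mathcal H=\mathcal R\cup\{B\sqsubseteq C_B\mid B\text{ a basic $\Sigma$-concept}\}.$$

The *working trees* are the $C_B$ and, while a counterexample $(\mathcal A,D(a))$ is being processed, the tree $D$. Each has an associated example, namely $(\mathcal A_B,C_B(a))$ or $(\mathcal A,D(a))$. The following rules act on working trees.

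**(Label)** Add to the label of a node a basic $\Sigma$-concept that it does not contain.

**(Role)** Replace the role of an edge by a strictly smaller one with respect to $\le$.

**(Merge)** If $y$ has $r$-edges to two distinct neighbours, identify these neighbours, uniting their labels, and identify the two edges. One of the neighbours may be the parent of $y$.

**(Move)** If the label of $x$ contains the basic $\Sigma$-concept $B$, and $x$ is not the root of any $C_{B'}$, cut off a branch at $x$ and attach it to the root of $C_B$.

An application is *admissible* if the examples of all working trees remain positive for $\mathcal T$. This is checked with at most two membership queries. To *normalise* is to make admissible applications, in any order, until there are none.

> **Algorithm 1** Learning a DL-Lite$^\exists_{\mathcal R}$ TBox
>
> 1. Compute $\mathcal R$, let each $C_B$ be a single unlabelled node, and normalise.
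> 2. While the equivalence query for $\mathcal H$ returns a counterexample $(\mathcal A,D(a))$: add $D$ to the working trees, normalise, and discard what remains of $D$.
> 3. Return $\mathcal H$.

For instance, take $\mathcal T=\{A\sqsubseteq\exists s.F,\ F\sqsubseteq\exists s.F,\ s\sqsubseteq r\}$ and the counterexample $(\{A(a)\},\exists r.\exists r.\exists r^-.\top(a))$. We display only the concept names in labels. Role turns $D$ into $\exists s.\exists s.\exists s^-.\top$, Merge gives $\exists s.\exists s.\top$, and Label gives $A\sqcap\exists s.(F\sqcap\exists s.F)$. Move then transfers the lower edge to $C_F$ and the upper edge to $C_A$. Now $\mathcal H$ is equivalent to $\mathcal T$.

**Lemma 1.** *Normalisation takes time polynomial in $|\Sigma|$ and the size of the working trees. If it turns $\mathcal H$ and $D$ into $\mathcal H'$ and $D'$, then $\mathcal H'\models\mathcal H$ and $\mathcal H'\models D'\sqsubseteq D$.*

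**Lemma 2.** *If no application is admissible, then each $C_B$ has at most $|\mathcal T|+2$ nodes and, if $D$ is present, $(\mathcal H,\mathcal A)\models D(a)$.*

Call one tree an *upper part* of another if it is obtained from it by deleting zero or more branches.

**Lemma 3.** *In each iteration of Step 2, every old tree $C_B$ is an upper part of the new tree $C_B$.*

By Lemmas 1 and 2, the counterexample of an iteration is positive for the new hypothesis. Hence some $C_B$ has changed, and by Lemma 3 the total number of nodes in the $C_B$ has grown. By Lemma 2 this number is at most $2|\Sigma|(|\mathcal T|+2)$, which therefore bounds the number of iterations. Each iteration takes polynomial time by Lemma 1. This proves:

**Theorem 1.** *DL-Lite$^\exists_{\mathcal R}$ TBoxes are learnable in polynomial time from data retrieval examples.*

Algorithm 1 also works when the examples are DL-Lite$^\exists_{\mathcal R}$ inclusions. Ask for $\mathcal R$ directly, and read a counterexample $B\sqsubseteq D$ as $(\mathcal A_B,D(a))$. By (1), every membership query is then an inclusion. This answers the polynomial time question of [7] for DL-Lite$^\exists_{\mathcal R}$.

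### Learning $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes

We assume that ABoxes contain $\top(a)$ for each of their individuals, and we regard $\mathcal{EL}$ trees as ABoxes. An individual *violates* $L\sqsubseteq A$ if it satisfies $L$ but not $A$ in the ABox read as an interpretation. An ABox $\mathcal A$ is *bad* if some individual violates a CI of $\mathcal T$. Equivalently, $(\mathcal T,\mathcal A)\models A(a)$ for some $A\in\Sigma$ and some individual $a$ with $A(a)\notin\mathcal A$. So badness can be tested by membership queries.

To *shrink* a bad ABox, delete individuals with their assertions, one at a time, as long as some deletion leaves it bad. A bad ABox that allows no such deletion is *critical*. Deleting an individual outside a match preserves the match. Hence:

$(*)$ If $a$ violates $L\sqsubseteq A\in\mathcal T$ in a critical ABox, then every match of $L$ at $a$ is surjective.

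A critical ABox therefore has at most $|\mathcal T|$ individuals, all reachable from any violating one. In particular, a critical forest is a tree, and only its root violates a CI of $\mathcal T$.

Let $\mathcal A^k$ be the ABox with individuals $(a,j)$, for $a$ in $\mathcal A$ and $0\le j\le k$. The individual $(a,j)$ lies in *layer* $j$ and has the concept names of $a$. It has an $r$-edge to $(b,j+1)$ whenever $r(a,b)\in\mathcal A$, for $r$ a role name and $j<k$.

> **Algorithm 2** Extracting a critical tree from a counterexample $(\mathcal A,D(a))$
>
> 1. While some $b$ violates a CI $C\sqsubseteq A$ of $\mathcal H$, add $A(b)$ to $\mathcal A$. Then drop the assertions with concept or role names outside $\Sigma$.
> 2. Find the least $k$ such that $\mathcal A^k$ is bad, and shrink $\mathcal A^k$.
> 3. For $j=1,\dots,k$: split each individual of layer $j$ that has several incoming edges into one copy per incoming edge, each copy keeping all concept names and outgoing edges; then shrink.

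**Lemma 4.** *Algorithm 2 returns a critical tree that is a model of $\mathcal H$, in time polynomial in $|\mathcal T|$, $|\mathcal H|$ and $|\mathcal A|$.*

For trees, write $C\to C'$ if $C$ has a match at the root of $C'$. The *product* $C\times C'$ is the tree whose root is the pair of roots, and in which the $r$-children of $(x,y)$ are all pairs of an $r$-child of $x$ and an $r$-child of $y$. The label of $(x,y)$ is the intersection of the two labels.

The learner keeps a list $C_1,\dots,C_m$ of trees. Its hypothesis, computed by membership queries, is always

$$\mathcal H=\{C_i\sqsubseteq A\mid 1\le i\le m,\ A\in\Sigma,\ \mathcal T\models C_i\sqsubseteq A\}.$$

> **Algorithm 3** Learning an $\mathcal{EL}_{\mathsf{lhs}}$ TBox
>
> 1. Start with the empty list.
> 2. While the equivalence query for $\mathcal H$ returns a counterexample, compute a tree $C$ from it by Algorithm 2. Take the least $i$ such that $C_i\not\to C$ and $C_i\times C$ is bad, and replace $C_i$ by the result of shrinking $C_i\times C$. If there is no such $i$, append $C$.
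> 3. Return $\mathcal H$.

**Lemma 5.** *The list always consists of at most $|\mathcal T|$ critical trees, and each entry is replaced $O(|\mathcal T|^4)$ times.*

Thus $\mathcal H$ has size polynomial in $|\mathcal T|$, and there are $O(|\mathcal T|^5)$ iterations. With Lemma 4 this proves:

**Theorem 2.** *$\mathcal{EL}_{\mathsf{lhs}}$ TBoxes are learnable in polynomial time from data retrieval examples.*

## 4 Limits of Polynomial Time Learnability

The lower bound of [6] hides marked paths behind a full binary tree, so that asking about part of a path reveals nothing. An ABox with parallel edges can test many paths at once. For this reason, [8] marks the paths with conjunctions that encode binary strings, and makes conflicting bits uninformative. We use both devices, with the same word as path and as marker.

Fix $n\ge1$ and role names $r,s$. Let $\mathcal T_0$ consist of the following CIs, for $1\le i\le n$:

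$$A_i\sqsubseteq X_0,\qquad B_i\sqsubseteq X_0,\qquad X_{i-1}\sqsubseteq\exists r.X_i\sqcap\exists s.X_i,$$
$$E_i^r\sqcap E_i^s\sqsubseteq A,\qquad \exists r.A\sqsubseteq A,\qquad \exists s.A\sqsubseteq A.$$

For a word $w=w_1\cdots w_n\in\{r,s\}^n$, put

$$P_i^w=\exists w_1.\cdots\exists w_n.(M_i\sqcap E_1^{w_1}\sqcap\dots\sqcap E_n^{w_n}),$$
$$\mathcal T_w=\mathcal T_0\cup\{A_i\sqsubseteq P_i^w,\ B_i\sqsubseteq P_i^w\mid 1\le i\le n\}\cup\{P_1^w\sqcap\dots\sqcap P_n^w\sqsubseteq A\}.$$

These $2^n$ targets have the same signature and the same size, which is $O(n^2)$. A *choice set* is a set $\{Y_1,\dots,Y_n\}$ with $Y_i\in\{A_i,B_i\}$. Every $\mathcal T_w$ entails the exponentially large TBox

$$\mathcal T_\infty=\mathcal T_0\cup\{Y_1\sqcap\dots\sqcap Y_n\sqsubseteq A\mid\{Y_1,\dots,Y_n\}\text{ a choice set}\}.$$

The oracle will answer as if $\mathcal T_\infty$ were the target. Answering according to an object with no small representation is the standard adversary behind the certificate bounds of [3, 4].

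An example $(\mathcal A,D(a))$ *exposes* $w$ if

- some downward path in $D$ is labelled $w$, or
- the $E$-names asserted of some individual in $\mathcal A$ are exactly $E_1^{w_1},\dots,E_n^{w_n}$.

Each node ends at most one downward path of length $n$, so an example of size $m$ exposes at most $m$ words.

**Lemma 6.** *$\mathcal T_w$ and $\mathcal T_\infty$ agree on every example that does not expose $w$.*

**Lemma 7.** *Every $\mathcal{EL}$ TBox $\mathcal H$ with fewer than $2^n/(n+1)$ CIs, in any signature, disagrees with $\mathcal T_\infty$ on an example of size at most $cn$, where $c$ is an absolute constant.*

**Theorem 3.** *$\mathcal{EL}$ TBoxes are not learnable in polynomial time from data retrieval examples. This holds even if the polynomial has to bound only the number and size of the queries.*

*Proof.* Suppose a learner has polynomial bound $p$, which we may take to be monotone. Put $N=p(|\mathcal T_w|,cn)$. Choose $n$ so large that $N<2^n/(n+1)$ and $N(N+cn)\le2^n-2$.

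Run the learner on the common signature of the $\mathcal T_w$. Answer membership queries according to $\mathcal T_\infty$, and equivalence queries with the examples of Lemma 7. Abort if the learner attempts more than $N$ queries or a query of size greater than $N$.

The examples in this run expose at most $N(N+cn)$ words, so two words $w\ne w'$ remain unexposed. By Lemma 6, every answer is correct for both $\mathcal T_w$ and $\mathcal T_{w'}$. Hence the run is not aborted, and its output agrees with both targets on all examples.

However, $(\{A_1(a)\},P_1^w(a))$ is positive for $\mathcal T_w$. It is negative for $\mathcal T_\infty$, in which $M_1$ does not occur, and it does not expose $w'$. So it is negative for $\mathcal T_{w'}$, a contradiction. ❑

## 5 Future Work

Two questions are not settled here. The first, from [7], is whether polynomial time suffices when DL-Lite$^\exists_{\mathcal R}$ is extended with conjunctions on the left-hand side. Algorithm 1 would then need exponentially many trees $C_B$. The second is whether the argument of Section 4 can be carried out with acyclic targets. Ours are cyclic, as are those of [8].

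## Bibliography

[1] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[2] D. Angluin, M. Frazier, and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[3] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

[4] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

[5] S. Kikot, R. Kontchakov, and M. Zakharyaschev. On (in)tractability of OBDA with OWL 2 QL. In *Description Logics*, 2011.

[6] B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. In *KR*, 2014.

[7] B. Konev, C. Lutz, A. Ozaki, and F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research*, 18, 2018. arXiv:1709.07314.

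[8] B. Konev, A. Ozaki, and F. Wolter. Exact learning description logic ontologies from data retrieval examples. In *Description Logics*, CEUR Workshop Proceedings 1350, 2015. Full version with appendices.

[9] B. Konev, A. Ozaki, and F. Wolter. A model for learning description logic ontologies based on exact learning. In *AAAI*, 2016.

## A Canonical Models

We recall the standard canonical model $\mathcal U_{\mathcal A}$ of a DL-Lite$^\exists_{\mathcal R}$ TBox $\mathcal T$ and an ABox $\mathcal A$. Start with $\mathcal A$. Whenever an element $d$ satisfies $B$ and $B\sqsubseteq C\in\mathcal T$, *glue* a fresh copy of the tree $C$ to $d$ by identifying its root with $d$. Do this exactly once for each such element and CI. Throughout, an $r$-edge also counts as an $s$-edge whenever $r\le s$. We write $\mathcal U_B$ for $\mathcal U_{\mathcal A_B}$.

The limit $\mathcal U_{\mathcal A}$ is a model of $\mathcal T$ and $\mathcal A$. Every homomorphism from $\mathcal A$ to a model of $\mathcal T$ extends to $\mathcal U_{\mathcal A}$, one copy at a time. Hence $(\mathcal T,\mathcal A)\models D(a)$ iff $D$ has a match at $a$ in $\mathcal U_{\mathcal A}$.

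This gives (1). For the first equivalence, only $b$ satisfies $Z$ in the canonical model, and the roles from $a$ to $b$ are those $\ge r$. For the second, $\mathcal A_B$ maps to any model of $\mathcal T$ with $a$ sent to any given instance of $B$.

Call the glued edges *tree edges*. In $\mathcal U_{\exists r.\top}$, the edge from $a$ down to $b$ also counts as a tree edge, so every $\mathcal U_B$ is a tree with root $a$. If a tree edge was created with role $t$, the roles that hold along it are exactly those $\ge t$. An edge is *initial for $B$* if it leaves the root of a copy glued for a CI with left-hand side $B$.

$(\dagger)$ A branch of $\mathcal U_{\mathcal A}$ whose first edge is initial for $B$ has an isomorphic copy at the root of $\mathcal U_B$.

Indeed, the same CI is used at the root of $\mathcal U_B$. The basic concepts of an element depend only on its concept names and incident edges, so the two branches then grow identically.

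## B Proofs for DL-Lite$^\exists_{\mathcal R}$ TBoxes

**Proof of Lemma 1.** Let the working trees initially have $N$ nodes in total. No rule creates nodes. Give the roots of the $C_B$ depth $0$ and the root of $D$ depth $1$. The sum of all depths is at most $N^2$, and Merge and Move strictly decrease it. Label and Role leave it unchanged, and can be applied at most $4N|\Sigma|$ times in a row. At each step there are polynomially many applications to try. This gives the time bound.

It suffices to check the entailments for one application. After Label, Role or Merge, the new tree is subsumed by the old one under $\mathcal R$. After Move of a branch $E$ from $x$ to $C_B$, we have $\mathcal H'\models B\sqsubseteq E$, and $x$ is still labelled $B$. So under $\mathcal H'$ the tree that lost $E$ is still subsumed by the original tree. ❑

**Proof of Lemma 2.** Take a working tree. Its example is positive, so it has a match $h$ at $a$ in the corresponding canonical model. We make four observations.

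(a) *The label of $x$ contains every basic $\Sigma$-concept that $h(x)$ satisfies.* Otherwise Label is admissible, since $h$ remains a match.

(b) *An edge mapped to a tree edge carries the role with which that tree edge was created, read in the same direction.* Otherwise Role is admissible, for the same reason.

(c) *Two distinct edges at a node are never mapped to the same tree edge.* Otherwise Merge applies to them by (b), and $h$ induces a match of the result.

Suppose the first edge of a branch is mapped downwards along a tree edge. All edges at the lower end of that tree edge are tree edges, and the only upward one has been used. By (c) and induction, the whole branch is mapped downwards and injectively.

(d) *If an edge from $x$ to a child is mapped downwards along an initial edge, then $x$ is the root of some $C_{B'}$.* Let the image be initial for $B$, and let $E$ be the branch that starts with this edge. By (a), $x$ is labelled $B$. Since $E$ is mapped downwards, $(\dagger)$ gives a match of $E$ at the root of $\mathcal U_B$. So for any other $x$, moving $E$ to $C_B$ would be admissible.

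Now let the tree be $C_B$. All edges at the root of $\mathcal U_B$ are downward tree edges, so by (c) the match $h$ is injective and runs downwards. By (d), it uses initial edges only at the root. Its image therefore lies within $\mathcal A_B$ and the copies glued to $a$. These have at most $|\mathcal T|+2$ elements.

Finally, let the tree be $D$. Every edge from an individual to a new element is initial, so by (d) all nodes of $D$ are mapped to individuals. The edges of this match follow from $\mathcal A$ and $\mathcal R$. For the labels, we show that $(\mathcal H,\mathcal A)\models B'(b)$ whenever an individual $b$ satisfies a basic concept $B'$ in $\mathcal U_{\mathcal A}$.

This holds before any gluing. Gluing a copy to $b$ for $B\sqsubseteq C$ gives $b$ only basic $\Sigma$-concepts $B'$ that also hold at the root of $\mathcal U_B$. By (a), these label the root of $C_B$, so $\mathcal H\models B\sqsubseteq B'$. The claim follows by induction on the construction. Hence $(\mathcal H,\mathcal A)\models D(a)$. ❑

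**Proof of Lemma 3.** Call the nodes and edges of the $C_B$ at the start of the iteration *old*. No application to the old trees is admissible. They remain upper parts of the current trees until an application

1. adds a concept to the label of an old node,
2. lowers the role of an old edge,
3. identifies two old nodes, or
4. moves a branch whose first edge is old.

Consider the first such application. In case 3, the common neighbour of the two nodes is old, because old trees are connected. So in each case the change can be made to the old trees alone, by Label, Role, Merge or Move respectively. Each resulting tree is contained, with the same root, in the tree produced by the actual application, and so its example is positive. This is an admissible application to the old trees, a contradiction. ❑

## C Proofs for $\mathcal{EL}_{\mathsf{lhs}}$ TBoxes

**Proof of Lemma 4.** Step 1 takes polynomial time, since it only evaluates concepts in a finite interpretation. The assertions it adds follow from $(\mathcal H,\mathcal A)$. So the enlarged ABox is a model of $\mathcal H$ in which $D(a)$ is false. As $(\mathcal T,\mathcal A)\models D(a)$, it is bad. After names outside $\Sigma$ are dropped, it is still a bad model of $\mathcal H$. Call it $\mathcal A$.

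The individual $(b,0)$ of $\mathcal A^k$ satisfies the same $\mathcal{EL}$ concepts of depth at most $k$ as $b$ does in $\mathcal A$. So Step 2 finds some $k\le|\mathcal T|$.

Splitting preserves badness, because every individual or copy satisfies the same $\mathcal{EL}$ concepts as before. Each round of splitting starts from a critical ABox, so all ABoxes in Step 3 have size polynomial in $|\mathcal T|$. After round $j$, no individual in layers $0,\dots,j$ has two incoming edges. The result is thus a critical forest, and hence a tree.

Map each individual of this tree to the individual of $\mathcal A$ from which it stems. This is a homomorphism that leaves labels unchanged. A violation of $\mathcal H$ in the tree would therefore give one in $\mathcal A$. ❑

**Proof of Lemma 5.** By induction on concepts, a node $(x,y)$ of a product satisfies an $\mathcal{EL}$ concept iff both $x$ and $y$ do. So if $(x,y)$ violates a CI, then $x$ or $y$ does. In a product of critical trees, only the root can therefore violate a CI of $\mathcal T$. Shrinking a bad such product gives a critical tree with the same root, which maps to both factors by projection. Thus all list entries are critical trees.

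*Length of the list.* We prove the following invariant:

> If $i<j$ and the root of $C_j$ violates $L\sqsubseteq A\in\mathcal T$, then $L\not\to C_i$.

It implies that no two entries violate the same CI, so $m\le|\mathcal T|$.

Replacing $C_i$ by a tree that maps to it preserves $L\not\to C_i$. It remains to consider an entry $C_j$ that has just been appended or replaced using $C$, and whose root violates $L\sqsubseteq A$. If the root of the previous $C_j$ violated this CI, the invariant carries over. Otherwise the root of $C$ violates it.

In that case, suppose $L\to C_i$ for some $i<j$. Then $C_i\times C$ is bad. Moreover $\mathcal T\models C_i\sqsubseteq A$, so this CI is in $\mathcal H$. Since $C$ is a model of $\mathcal H$ whose root lacks $A$, we have $C_i\not\to C$. The algorithm would then have chosen an index at most $i$, a contradiction.

*Number of replacements.* Let $C'$ replace $C_i$, and let $g:C'\to C_i$ be the projection. The root label of $C'$ is contained in that of $C_i$. Suppose the two are equal. Take a CI $L\sqsubseteq A\in\mathcal T$ violated at the root of $C'$, and compose a match of $L$ there with $g$. This witnesses a violation at the root of $C_i$, so $g$ is surjective by $(*)$.

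If $g$ is also injective, it is an isomorphism of edge-labelled trees. Since $C'\to C$ and $C_i\not\to C$, some node label is then strictly smaller in $C'$. Every replacement therefore increases the triple

$$(-\text{size of the root label},\ \ \text{number of nodes},\ \ -\text{total size of the node labels})$$

lexicographically. On critical trees over $\Sigma$, this triple takes $O(|\mathcal T|^4)$ values. ❑

## D Proofs for Limits of Polynomial Time Learnability

**Proof of Lemma 6.** Let $(\mathcal A,D(a))$ not expose $w$. Since $\mathcal T_w\models\mathcal T_\infty$, it suffices to turn a model $\mathcal I$ of $(\mathcal T_\infty,\mathcal A)$ in which $D(a)$ is false into such a model of $(\mathcal T_w,\mathcal A)$. The $E$-names occur in $\mathcal T_\infty$ only on left-hand sides. So we may assume that they hold in $\mathcal I$ only where $\mathcal A$ asserts them.

For each $i$ and each $d\in A_i^{\mathcal I}\cup B_i^{\mathcal I}$, attach to $d$ a fresh path labelled $w$. Give its last element, the *tip*, the names $M_i,E_1^{w_1},\dots,E_n^{w_n}$. Give its other new elements no names. The resulting interpretation $\mathcal J$ satisfies $\mathcal A$, $\mathcal T_0$, and all CIs $A_i\sqsubseteq P_i^w$ and $B_i\sqsubseteq P_i^w$.

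For the remaining CI, let $d$ satisfy every $P_i^w$ in $\mathcal J$, with a witnessing path ending in $e_i$.

- Suppose some $e_i$ lies in $\mathcal I$. Then $\mathcal A$ asserts $E_1^{w_1},\dots,E_n^{w_n}$ of it. As $w$ is not exposed, it asserts a further $E$-name, so $e_i$ satisfies some $E_j^r\sqcap E_j^s$. By $\mathcal T_0$, the name $A$ holds at $e_i$ and propagates back to $d$.
- Otherwise each $e_i$ is the tip of a path attached for index $i$. New elements have unique predecessors, so that path starts at $d$. Hence $d$ satisfies $A_i$ or $B_i$ for every $i$, and $\mathcal T_\infty$ gives $d\in A^{\mathcal I}$.

Thus $\mathcal J\models\mathcal T_w$.

Suppose $D$ has a match at $a$ in $\mathcal J$. The match avoids all tips, since otherwise $D$ would contain a downward path labelled $w$. Each attached path starts at an instance of $X_0$, which already has an outgoing $w$-path in $\mathcal I$. So $\mathcal J$ without its tips maps homomorphically to $\mathcal I$ by a map fixing $\mathcal I$. This gives a match of $D$ at $a$ in $\mathcal I$, a contradiction. ❑

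**Proof of Lemma 7.** For $S\subseteq\{A_1,B_1,\dots,A_n,B_n\}$, let

$$\mathcal A_S=\{Y(a_0)\mid Y\in S\}\cup\{X_i(a_i)\mid0\le i\le n\}\cup\{r(a_{i-1},a_i),\,s(a_{i-1},a_i)\mid1\le i\le n\}.$$

This ABox has size $O(n)$, and it is a model of $\mathcal T_\infty$ unless $S$ contains a choice set. An $\mathcal{EL}$ concept has only one candidate for a match at $a_j$, independent of $S$: all nodes of depth $k$ must go to $a_{j+k}$.

For every choice set $S$, the example $(\mathcal A_S,A(a_0))$ is positive for $\mathcal T_\infty$. If one of these examples is negative for $\mathcal H$, we are done. Otherwise none of these $2^n$ ABoxes is a model of $\mathcal H$. By the pigeonhole principle, there are choice sets $S\ne S'$, a CI $C\sqsubseteq D\in\mathcal H$ and an index $j$ such that $a_j$ satisfies $C$ but not $D$ in both $\mathcal A_S$ and $\mathcal A_{S'}$.

The two matches of $C$ coincide. So $a_j$ satisfies $C$ but not $D$ in $\mathcal A_{S\cap S'}=\mathcal A_S\cap\mathcal A_{S'}$. This ABox is a model of $\mathcal T_\infty$, since $S\cap S'$ contains no choice set.

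It remains to shorten $D$. Its candidate match fails at a node of some depth $k\le n+1$, because the node is too deep, its incoming role is neither $r$ nor $s$, or one of its names is missing. The path to that node gives a concept $D'=\exists t_1.\cdots\exists t_k.Y$, where $Y$ is the missing name or $\top$. Then $\models D\sqsubseteq D'$, and $a_j$ does not satisfy $D'$ in $\mathcal A_{S\cap S'}$. The example $(\mathcal A_{S\cap S'},D'(a_j))$ has size $O(n)$, is positive for $\mathcal H$, and is negative for $\mathcal T_\infty$. ❑
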